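\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\wt}{\textnormal{wt}}
\newcommand{\all}{\textnormal{all}}
\newcommand{\peel}{\textnormal{peel}}
\newcommand{\df}{\textnormal{def}}
\newcommand{\ex}{\textnormal{ex}}

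\title{\textbf{The Service Rate Region of Random Regular\\ LDPC Codes, up to a Constant Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many concurrent requests a storage scheme based on an LDPC code can serve. Fix a finite field and integers $3\le t<s$, and draw a uniformly random zero-one parity-check matrix with $n$ columns, column weight $t$ and row weight $s$. We prove that the following holds with high probability. The service rate region of every systematic generator matrix agrees, up to a constant factor, with an explicit polytope, in which a server at distance $h$ from an object counts as $(s-1)^{-h}$ replicas of it and distances are capped at a depth of order $\log n$. For every generator matrix, systematic or not, an object whose smallest recovery set has size $m$ has maximum service rate $\Theta((n/m)^{1/p})$, where $p=1+\log(s-1)/\log(t-1)$.
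\end{abstract}

\bigskip

\section{Introduction}

A coded storage system spreads $k$ data objects over $n$ servers of bounded capacity. A request for an object can be sent to any group of servers that determines it. The tuples of request rates that the system can sustain form its \emph{service rate region}~\cite{AJKKS}, a polytope in $\R^k$ that depends on the generator matrix of the scheme.

Alfarano, Ravagnani and Soljanin~\cite{ARS} bounded this polytope through the dual code. Their First Dual Distance Bound applies to systematic matrices. It charges one unit of capacity for the first unit of demand for an object, and $d^\perp-1$ units for each further one, where $d^\perp$ is the dual distance. Their Second Dual Distance Bound applies to all matrices and uses the two smallest recovery set sizes of each object. Later work studied the geometry of the region~\cite{AKRS}, and described or approximated it for MDS codes~\cite{LSmds,Oval}, Hamming codes~\cite{CB} and Reed--Muller codes~\cite{LSL,YSZ}. The dual distance bound is attained on the coordinate axes when the minimum-weight dual codewords support a $2$-design~\cite{LS}; see also~\cite{CYB,YCB}.

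These bounds say that a large dual distance is an obstacle to serving requests. It is then natural to look at the opposite extreme, namely at low-density parity-check (LDPC) codes, whose dual distance is bounded. \emph{Do they deliver the service rates that their dual distance permits? If not, which polytope takes the place of the dual distance bound?} For a random regular LDPC code in systematic form, the two bounds of~\cite{ARS} allow a single object a rate linear in $n$, and so does the minimum distance bound of~\cite{KKS}. In the other direction, \cite{LS} bounds the rate from below by a number of orthogonal parity checks, and the rows of the parity-check matrix supply only boundedly many of these. To the best of our knowledge, even the order of growth of this rate has not been determined.
\\[0.5ex]
\textbf{Our contribution.}
We answer both questions up to constant factors. Fix a finite field, a column weight $t\ge 3$ and a row weight $s>t$, and put $p=1+\log(s-1)/\log(t-1)$. The statements below hold for every regular parity-check matrix with two expansion properties, and a random zero-one matrix has these properties with high probability.
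\begin{itemize}
\item The Tanner graph defines a chain of polytopes $\Pi_0\supseteq\Pi_1\supseteq\Pi_2\supseteq\cdots$, in which $\Pi_1$ is the polytope of the First Dual Distance Bound for dual distance $s$. For every systematic generator matrix, the \emph{whole} region lies between two constant multiples of $\Pi_D$, for an explicit $D$ of order $\log n$ (Theorem~\ref{thm:main}). The outer bound accounts for all recovery sets. The inner bound uses only those that arise by peeling.
\item For an arbitrary generator matrix, let $m_i$ be the size of a smallest recovery set of object $i$. All supported rates satisfy $\sum_i m_i\lambda_i^{p}=O(n)$, and the maximum rate of object~$i$ is $\Theta((n/m_i)^{1/p})$ (Theorem~\ref{thm:general}).
\end{itemize}
For example, a systematic random $(3,6)$-regular code serves each object at maximum rate $\Theta(n^{\log_{10}2})$. The second statement also bears on a problem raised in~\cite{ARS}, which asks how the region reacts to a change of generator matrix.

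Several of our tools come from the theory of decoding. Expanding parity checks along a tree underlies the girth bounds of~\cite{FWK,KV} and the local correction of expander codes~\cite{HOW}, and our peeling allocations resemble the hyperflows of~\cite{DDKW}. The weights $(s-1)^{-h}$ are the \emph{canonical completion} of Vontobel and Koetter~\cite[Sec.~7]{VK}, whose upper bound on pseudo-weights involves the same exponent $p$. The effect of redundant checks on the fundamental cone was studied in~\cite{ZSF,BA}. The two main steps here are a maximal inequality, which bounds the completion of a pseudocodeword from all of its coordinates at once, and a Kraft inequality, which holds for every recovery set.

Sec.~\ref{sec:model} introduces the model and the polytopes $\Pi_h$. Sec.~\ref{sec:max} proves the maximal inequality and Sec.~\ref{sec:kraft} the Kraft inequality. Sec.~\ref{sec:bounds} derives the bounds on the region and treats random matrices. Sec.~\ref{sec:future} lists open problems.

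\section{LDPC Recovery Systems}\label{sec:model}

This section recalls the model of~\cite{ARS} and states our assumptions on the parity-check matrix.

\begin{notation}
We fix a prime power $q$ and integers $3\le t<s$, and we set
\[
r:=s-1,\qquad g:=t-1,\qquad b:=gr,\qquad \alpha:=\frac{\log g}{\log b},\qquad p:=\frac1\alpha .
\]
Thus $r\ge3$, $g\ge 2$, $b^\alpha=g$ and $b^{1-\alpha}=r$. Logarithms are natural unless a base is shown. The matrix $H$ over $\F_q$ has $n$ columns, with $t$ nonzero entries in each column and $s$ in each row. Its kernel is the code $\mC$, so that its rows span $\mC^\perp$. We let $G\in\F_q^{k\times n}$ be any generator matrix of $\mC$, of rank $k$. We call $G$ \textbf{systematic} if it begins with the $k\times k$ identity matrix. We write $[n]=\{1,\dots,n\}$, $\sigma(u)$ for the support of $u$, and $w(U)=\sum_{v\in U}w_v$ for $w\in\R^n$ and $U\subseteq[n]$.
\end{notation}

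The elements of $[n]$ are the \textbf{servers}. A set $R\subseteq[n]$ is a \textbf{recovery set} for object $i$ if the columns of $G$ indexed by $R$ span a space containing $e_i$. Equivalently, $R\supseteq\sigma(u)$ for a solution $u$ of $Gu^\top=e_i$. These solutions form a coset of $\mC^\perp$. The family of all recovery sets for $i$ is $\mR_i^\all$.

\begin{definition}
Let $\mR=(\mR_1,\dots,\mR_k)$ with $\emptyset\ne\mR_i\subseteq\mR_i^\all$. The \textbf{service rate region} $\Lambda(\mR)$ consists of the $\lambda\in\R^k$ for which there are numbers $\lambda_{i,R}\ge0$, $R\in\mR_i$, such that
\begin{equation}\label{eq:alloc}
\sum_{R\in\mR_i}\lambda_{i,R}=\lambda_i\quad(i\in[k]),\qquad\qquad
\sum_{i=1}^k\ \sum_{R\in\mR_i,\ R\ni v}\lambda_{i,R}\le1\quad(v\in[n]).
\end{equation}
\end{definition}

The rows $H_f$ of $H$ are the \textbf{checks}, and we treat a check $f$ as the set of $s$ servers in its support. The \textbf{Tanner graph} joins each check to its servers. The distance $d(u,v)$ between two servers is the least number of checks on a path between them, and $d(U,v):=\min_{u\in U}d(u,v)$. For $U\subseteq[n]$, let $B_h(U)$ be the set of servers within distance $h$ of $U$, and let $\partial U$ be the set of checks that meet $U$. Since $tr\le2(b-1)$, we have
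\begin{equation}\label{eq:ball}
|B_h(U)|\le\Bigl(1+tr\,\frac{b^h-1}{b-1}\Bigr)|U|\le2b^h|U|.
\end{equation}
We measure the cycles of the Tanner graph by
\[
\df(U):=g|U|-|\partial U|,\qquad \ex(U):=\max_{U'\subseteq U}\df(U')\ \ge 0 .
\]
Writing $x^+=\max\{x,0\}$ and counting edges gives
\begin{equation}\label{eq:count}
\sum_f\bigl(|f\cap U|-1\bigr)^+=t|U|-|\partial U|=|U|+\df(U).
\end{equation}
Consequently, every subgraph $\Gamma$ of the Tanner graph whose set of servers is $U$ satisfies
\begin{equation}\label{eq:subgraph}
\#\text{edges}(\Gamma)-\#\text{vertices}(\Gamma)\le\df(U).
\end{equation}
Equality holds when $\Gamma$ is the subgraph induced on $U\cup\partial U$.

\begin{definition}\label{def:exp}
Let $A\ge1$. The matrix $H$ is \textbf{$A$-expanding} if the following hold.
\begin{enumerate}
\item[(E1)] Every nonempty $U\subseteq[n]$ has $\df(U)\le A|U|/\log(en/|U|)$.
\item[(E2)] Every $u\in\mC^\perp$ is a linear combination of at most $A\cdot\wt(u)$ rows of $H$.
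\end{enumerate}
\end{definition}

Both properties survive a permutation of the columns. Our results on systematic matrices therefore cover every information set of $\mC$.

\begin{notation}
Until Subsection~\ref{sec:random}, $H$ is $A$-expanding. The letters $c$ and $C$ denote positive constants that depend only on $t$, $s$ and $A$, and may change from line to line.
\end{notation}

\begin{definition}\label{def:Pi}
For an integer $h\ge0$, let $\Pi_h$ be the set of $\lambda\in\R^k$ of the form
\[
\lambda_i=\sum_{v=1}^n x_{iv}\,r^{-\min\{d(i,v),\,h\}},\qquad\text{where } x_{iv}\ge0\ \text{ and }\ \sum_{i=1}^kx_{iv}\le1\ \text{ for all }v .
\]
\end{definition}

In words, each server splits its capacity among the objects, and its contribution to object $i$ loses a factor $r$ with each of the first $h$ steps away from server $i$. Each $\Pi_h$ is down-closed in $\R_{\ge0}^k$, and hence $\Pi_h\supseteq\Pi_{h+1}$.

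\begin{example}
The polytope $\Pi_0$ is the simplex $\sum_i\lambda_i\le n$. In $\Pi_1$, the cheapest way to reach $\lambda_i$ is to take $\min\{\lambda_i,1\}$ from server $i$ and $r(\lambda_i-1)^+$ from the other servers. So $\Pi_1$ is the subset of $\R^k_{\ge0}$ defined by
\[
\sum_{i=1}^k\Bigl(\min\{\lambda_i,1\}+(s-1)(\lambda_i-1)^+\Bigr)\le n .
\]
This is the First Dual Distance Bound of~\cite{ARS} for $d^\perp=s$.
\end{example}

\section{Peeling Recovery Sets}\label{sec:max}

Here we single out the recovery sets that come directly from $H$, and we prove the inequality that controls the rates they can serve.

\begin{definition}\label{def:peel}
Let $\mP_1,\dots,\mP_n$ be the smallest families of subsets of $[n]$ with two properties. First, $\{v\}\in\mP_v$. Second, if a check $f$ contains $v$ and $R_u\in\mP_u$ for each $u\in f\setminus\{v\}$, then the union of these sets $R_u$ is in $\mP_v$.

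For each object $i$, fix a recovery set $Z_i$ of minimum size $m_i$, taking $Z_i=\{i\}$ if $G$ is systematic. The family $\mR_i^\peel$ consists of the unions $\bigcup_{v\in Z_i}R_v$ with $R_v\in\mP_v$.
\end{definition}

The columns of $G$ indexed by a member of $\mP_v$ span a space containing the $v$th column. Hence $\mR_i^\peel\subseteq\mR_i^\all$. In the notation of~\cite{ARS}, $m_i=\delta_i^1-1$.

\subsection{From Capacity Bounds to Pseudocodewords}

The Total Capacity Bound of~\cite{ARS} adds up the server constraints in~\eqref{eq:alloc}. If we allow weights in this sum, linear programming duality gives a complete description of the region; compare the fractional vertex covers of~\cite{KKSS}.

\begin{lemma}\label{lem:dual}
A vector $\lambda\in\R^k_{\ge0}$ lies in $\Lambda(\mR)$ if and only if all $w\in\R^n_{\ge0}$ satisfy
\[
\sum_{i=1}^k\lambda_i\min_{R\in\mR_i}w(R)\le\|w\|_1 .
\]
\end{lemma}
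\begin{proof}
For necessity, multiply the constraint of server $v$ by $w_v$ and add. For sufficiency, consider the vectors of server loads of all nonnegative solutions of the equations in~\eqref{eq:alloc}. They form a compact convex set. If $\lambda\notin\Lambda(\mR)$, this set misses $\{y\in\R^n\mid y_v\le1\text{ for all }v\}$. A strictly separating functional $w$ is then nonnegative and violates the inequality.
\end{proof}

The \textbf{fundamental cone} of $H$~\cite{FWK,VK}, whose elements are called \textbf{pseudocodewords}, is
\[
\mK:=\bigl\{\rho\in\R^n_{\ge0}\ \big|\ \rho_v\le\rho(f\setminus\{v\})\text{ for every check $f$ and every }v\in f\bigr\}.
\]

\begin{proposition}\label{prop:cone}
Let $\lambda\in\R^k_{\ge0}$. If $\sum_i\lambda_i\,\rho(Z_i)\le\|\rho\|_1$ for all $\rho\in\mK$, then $\lambda\in\Lambda(\mR^\peel)$.
\end{proposition}
\begin{proof}
Given $w\in\R^n_{\ge0}$, put $\rho_v:=\min\{w(R)\mid R\in\mP_v\}$. The first property in Definition~\ref{def:peel} gives $\rho_v\le w_v$, and the second gives $\rho\in\mK$. Some member of $\mR_i^\peel$ has weight at most $\rho(Z_i)$. The claim now follows from Lemma~\ref{lem:dual}.
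\end{proof}

\subsection{A Maximal Inequality}

For $\rho\in\mK$, define the \textbf{maximal function} $M\rho\in\R^n$ by
\[
(M\rho)_v:=\max_{u\in[n]}\ \rho_u\,r^{-d(u,v)}\ \ge\ \rho_v .
\]
Our aim is to show that $\|M\rho\|_1\le C\|\rho\|_1$, in a form that also applies to subsets of servers. We first show that the mass of a pseudocodeword grows by a factor $g$ in each step, apart from a loss caused by cycles. As in the analysis of sparse measurement matrices~\cite{BGIKS}, we compare the largest entry in each check with the remaining ones.

\begin{lemma}\label{lem:growth}
Let $\rho\in\mK$ and $V\subseteq[n]$, and put $W_\tau:=\{v\in B_1(V)\mid\rho_v>\tau\}$. Then
\[
\rho(B_1(V))\ \ge\ g\,\rho(V)-2\int_0^\infty\ex(W_\tau)\,d\tau .
\]
\end{lemma}
\begin{proof}
Let $E$ denote the integral. For $f\in\partial V$ we have $f\subseteq B_1(V)$, and we put $\mu_f:=\max_{v\in f}\rho_v$. On the one hand,
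\[
\sum_{f\in\partial V}\mu_f\ge\int_0^\infty|\partial(V\cap W_\tau)|\,d\tau\ge\int_0^\infty\bigl(g|V\cap W_\tau|-\ex(W_\tau)\bigr)\,d\tau=g\,\rho(V)-E .
\]
On the other hand, $\rho\in\mK$ gives $\mu_f\le\rho(f)-\mu_f=\int_0^\infty(|f\cap W_\tau|-1)^+d\tau$. By~\eqref{eq:count},
\[
\sum_{f\in\partial V}\mu_f\le\int_0^\infty\bigl(|W_\tau|+\ex(W_\tau)\bigr)\,d\tau=\rho(B_1(V))+E .\qedhere
\]
\end{proof}

We will apply the lemma to the level sets of $M\rho$.

\begin{notation}
For $\rho\in\mK$ and integers $h,j\ge0$, let
\[
V_h:=\{v\mid(M\rho)_v\ge r^h\},\qquad P_h:=V_h\setminus B_1(V_{h+1}),\qquad
Y_j:=\sum_{h\ge j}b^{h-j}|P_h|,\qquad \xi_j:=\ex(V_j).
\]
The \textbf{height} of $v\in V_0$ is the largest $h$ with $v\in V_h$. The elements of $P_h$ are the \textbf{peaks} of height~$h$.
\end{notation}

Only finitely many $V_h$ are nonempty, and $B_1(V_{h+1})\subseteq V_h$. If $(M\rho)_v>\rho_v$, then the next server on a shortest path from $v$ to a maximizing $u$ has maximal function at least $r(M\rho)_v$. It follows that $\rho_v\ge r^h$ for all $v\in P_h$. Moreover $V_j=\bigcup_{h\ge j}B_{h-j}(P_h)$, so that~\eqref{eq:ball} gives
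\begin{equation}\label{eq:level}
|V_j|\le2Y_j\le2b^{-j}Y_0 .
\end{equation}

Applying (E1) to arbitrary subsets of $V_j$ would be too crude for our purpose. The next lemma exploits the fact that $V_j$ is a union of balls, most of whose vertices lie on no cycle.

\begin{lemma}\label{lem:cycles}
There is $\varepsilon\in(0,1)$, depending only on $t$, $s$ and $A$, such that $Y_0\le\varepsilon n$ implies
\[
\sum_{j\ge0}b^j\xi_j\le\frac{Y_0}{8r}.
\]
\end{lemma}
\begin{proof}
Fix $j$ with $\xi_j>0$, and let $\nu_j:=\sum_{h\ge j}|P_h|$. Let $\Gamma$ be the subgraph induced on $V_j\cup\partial V_j$. We choose parents in $\Gamma$ as follows. The parent of a check is one of its servers of greatest height. The parent of a server that is not a peak is a check that it shares with a higher server. The heights of the servers increase strictly along a chain of parents. We thus obtain a spanning forest of $\Gamma$ whose roots are the $\nu_j$ peaks. The number of edges of $\Gamma$ outside the forest is
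\[
y=\df(V_j)+\nu_j\le\xi_j+\nu_j .
\]
Mark the endpoints of these $y$ edges and all of their ancestors. At most $2y$ servers of any given height are marked.

Among the subgraphs of $\Gamma$ whose number of edges exceeds their number of vertices by at least $\xi_j$, choose one, $\Gamma_0$, with the fewest vertices. Its minimum degree is at least $2$. An unmarked vertex of $\Gamma_0$ meets only forest edges, so it has a child in $\Gamma_0$, and this child is unmarked too. Such a descent cannot go on forever. Hence all vertices of $\Gamma_0$ are marked.

Let $U$ be the set of servers of $\Gamma_0$. By~\eqref{eq:subgraph} we have $\df(U)\ge\xi_j$. For every integer $\ell\ge0$, counting the heights below $j+\ell$ separately and using~\eqref{eq:level}, we get
\[
|U|\le2\ell y+|V_{j+\ell}|\le2\ell(\xi_j+\nu_j)+2b^{-j-\ell}Y_0 .
\]
We also have $|U|\le2\varepsilon nb^{-j}$. Therefore $\log(en/|U|)\ge j+L$, where $L:=\log(1/\varepsilon)$. Put $\theta:=1/(64r)$ and take $\ell=\ell_j:=\lfloor\theta j/(2A)\rfloor$. Then (E1) yields
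\[
\xi_j\le\frac{A|U|}{j+L}\le\theta(\xi_j+\nu_j)+\frac{2A}{L}\,b^{-j-\ell_j}Y_0,
\qquad\text{and so}\qquad
\xi_j\le2\theta\nu_j+\frac{4A}{L}\,b^{-j-\ell_j}Y_0 .
\]
The last bound is also true when $\xi_j=0$. Since $\sum_jb^j\nu_j\le2Y_0$, we obtain
\[
\sum_{j\ge0}b^j\xi_j\le\Bigl(\frac1{16r}+\frac{4A}{L}\sum_{j\ge0}b^{-\ell_j}\Bigr)Y_0 .
\]
The series on the right converges and does not depend on $\varepsilon$. It remains to take $\varepsilon$ small enough.
\end{proof}

\begin{theorem}[Maximal Inequality]\label{thm:max}
All $\rho\in\mK$ and $U\subseteq[n]$ satisfy
\[
\sum_{v\in U}(M\rho)_v\le C\Bigl(\frac{|U|}{n}\Bigr)^{\alpha}\|\rho\|_1 .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon$ be as in Lemma~\ref{lem:cycles}. We first prove that, for every $\rho\in\mK$,
\begin{equation}\label{eq:boot}
Y_0\le\varepsilon n\quad\Longrightarrow\quad Y_0\le2\|\rho\|_1 .
\end{equation}
Apply Lemma~\ref{lem:growth} with $V=V_{h+1}$. The set $W_\tau$ always lies in $V_h$, and it lies in $V_j$ when $\tau\ge r^j$. So the integral is at most $\sum_{j\ge h}r^{j+1}\xi_j$. As $V_h$ is the disjoint union of $B_1(V_{h+1})$ and $P_h$,
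\[
\rho(V_h)\ge g\,\rho(V_{h+1})+r^h|P_h|-2\sum_{j\ge h}r^{j+1}\xi_j .
\]
Multiply by $g^h$ and sum over $h\ge0$. Using $\sum_{h\le j}g^h\le2g^j$ and Lemma~\ref{lem:cycles}, we find
\[
\|\rho\|_1\ge\rho(V_0)\ge Y_0-4r\sum_{j\ge0}b^j\xi_j\ge Y_0/2,
\]
which proves~\eqref{eq:boot}.

We may assume that $\rho\ne0$ and $U\neq\emptyset$, and scale $\rho$ so that $\|\rho\|_1=\varepsilon n/(2t)$. We show by downward induction that $Y_j\le2r^{-j}\|\rho\|_1$ for all $j\ge0$. This holds for large $j$, where $Y_j=0$. If it holds for $j+1$, then $|P_j|\le r^{-j}\|\rho\|_1$ gives
\[
Y_j=bY_{j+1}+|P_j|\le(2g+1)\,r^{-j}\|\rho\|_1\le\varepsilon n .
\]
The quantity $Y_0$ of the pseudocodeword $r^{-j}\rho$ equals $Y_j$. Applying~\eqref{eq:boot} to $r^{-j}\rho$ completes the induction.

In particular $Y_0\le n/2$, and~\eqref{eq:level} gives $|V_j|\le nb^{-j}$. With $h:=\lfloor\log_b(n/|U|)\rfloor$ we conclude that
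\[
\sum_{v\in U}(M\rho)_v\le|U|r^h+\sum_{j\ge h}r^{j+1}|V_j|\le(1+2r)\,ng^{-h}\le(1+2r)\,g\,n\Bigl(\frac{|U|}n\Bigr)^\alpha .
\]
Since $n=2t\|\rho\|_1/\varepsilon$, this is the claim.
\end{proof}

\section{A Kraft Inequality for Recovery Sets}\label{sec:kraft}

Suppose that a server is recovered by expanding checks along a tree. The recovery set then consists of the leaves of a full $r$-ary tree, and the numbers $r^{-\text{depth}}$ of these leaves add up to~$1$. An arbitrary recovery set may use cycles and cancellations between checks. We show that this saves at most a constant factor, even for objects that are not stored on a single server.

\begin{theorem}[Kraft Inequality]\label{thm:kraft}
Let $i\in[k]$ and $D_i:=\lfloor\log_b(n/m_i)\rfloor$. Every $R\in\mR_i^\all$ satisfies
\[
\sum_{v\in R}r^{-\min\{d(Z_i,v),\,D_i\}}\ \ge\ c\,m_i .
\]
\end{theorem}
\begin{proof}
We drop the index $i$ from $Z_i$, $m_i$ and $D_i$, and we call the sum $S$. We have $Z=\sigma(z)$ for a solution $z$ of $Gz^\top=e_i$ of minimum weight. After shrinking $R$, we may assume that $R=\sigma(u)$ with $u\in z+\mC^\perp$. Note that $|R|\ge m$ and $S\ge|R|r^{-D}$. We may therefore assume that $|R|\le mr^D$, and that $D$ is so large that
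\[
D>2s,\qquad \delta:=2As/D\le1/4,\qquad D\log2-\log(2sA)\ge D/2 .
\]

By (E2) we can write $u-z=\sum_{f\in F}a_fH_f$, with all $a_f\ne0$ and $|F|\le2A|R|$. Let $F_0:=\emptyset$. For $h\ge1$, let $F_h$ be the set of checks in $F$ that meet $B_{h-1}(Z)$. Put
\[
\beta_h:=|F_h|,\qquad X_h:=\bigcup_{f\in F_h}f\ \subseteq B_h(Z),\qquad L_h:=|R\cap B_h(Z)| .
\]

\emph{Step 1: linear growth.} The vector $z+\sum_{f\in F_h}a_fH_f$ is supported in $B_h(Z)$. It has weight at least $m$, because it lies in $z+\mC^\perp$. At a server of $B_h(Z)$ that lies in no check of $F_{h+1}\setminus F_h$, it agrees with $u$. Hence
\[
m\le L_h+s(\beta_{h+1}-\beta_h).
\]
If $L_{2s}\ge m/2$, then $S\ge r^{-2s}m/2$ and we are done. Otherwise we sum over $0\le h<2s$ and obtain $\beta_{2s}\ge m$.

\emph{Step 2: exponential growth.} Let $h\ge2s$. Since $mb^D\le n$, we have
\[
|X_h|\le s\beta_h\le2sA\,mr^D\le2sA\,ng^{-D}.
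\]
So $\log(en/|X_h|)\ge D/2$, and (E1) gives $\df(X_h)\le\delta\beta_h$. We now use~\eqref{eq:subgraph} twice. The subgraph induced on $X_h\cup F_h$ has $s\beta_h$ edges, whence
\[
|X_h|\ge(r-\delta)\beta_h .
\]
The subgraph induced on $X_h\cup F_{h+1}$ contains every check of $F$ that meets $X_h$. A server of degree one in this subgraph belongs to $\sigma(u-z)\subseteq Z\cup R$. So the subgraph has at least $2|X_h|-m-L_h$ edges, whence
\[
|X_h|-m-L_h-\beta_{h+1}\le\delta\beta_h .
\]
With $\bar r:=r-2\delta\ge5/2$, the two inequalities combine to
\begin{equation}\label{eq:rec}
\beta_{h+1}\ge\bar r\,\beta_h-m-L_h .
\end{equation}

\emph{Step 3: summation.} Divide~\eqref{eq:rec} by $\bar r^{\,h+1}$ and sum over $2s\le h<D$. By Step~1,
\[
\beta_D\,\bar r^{\,-D}+\sum_{h=2s}^{D-1}L_h\,\bar r^{\,-h-1}\ \ge\ m\,\bar r^{\,-2s}\Bigl(1-\frac1{\bar r-1}\Bigr)\ \ge\ \frac{m}{3r^{2s}} .
\]
Replacing $\bar r$ by $r$ on the left costs a factor of at most $(r/\bar r)^D\le(1+\delta)^D\le e^{2As}$. Finally, $\beta_Dr^{-D}\le2A|R|r^{-D}\le2AS$, and
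\[
\sum_{h=0}^{D-1}L_hr^{-h-1}\le\sum_{\substack{v\in R\\ d(Z,v)<D}}\ \sum_{h\ge d(Z,v)}r^{-h-1}\le S .
\]
Therefore $e^{2As}(2A+1)\,S\ge m/(3r^{2s})$.
\end{proof}

\section{Bounds on the Service Rate Region}\label{sec:bounds}

We now combine the two inequalities. Theorem~\ref{thm:max} supplies the inner bounds and Theorem~\ref{thm:kraft} the outer ones.

\subsection{Systematic Generator Matrices}

\begin{theorem}\label{thm:main}
Suppose that $H$ is $A$-expanding and that $G$ is systematic. Let $D:=\lfloor\log_bn\rfloor$. Then
\[
c\,\Pi_D\ \subseteq\ \Lambda(\mR^\peel)\ \subseteq\ \Lambda(\mR^\all)\ \subseteq\ C\,\Pi_D .
\]
\end{theorem}
\begin{proof}
Let $\lambda\in\Pi_D$, with $x_{iv}$ as in Definition~\ref{def:Pi}, and let $\rho\in\mK$. Then
\[
\sum_{i=1}^k\lambda_i\rho_i=\sum_{v=1}^n\sum_{i=1}^kx_{iv}\,\rho_i\,r^{-\min\{d(i,v),D\}}\le\|M\rho\|_1+nr^{-D}\max_u\rho_u .
\]
Theorem~\ref{thm:max} with $U=[n]$ gives $\|M\rho\|_1\le C\|\rho\|_1$. With $|U|=1$ it gives $\max_u\rho_u\le Cn^{-\alpha}\|\rho\|_1$. Since $n^{1-\alpha}\le r^{D+1}$, the right-hand side is at most $C\|\rho\|_1$. The first inclusion now follows from Proposition~\ref{prop:cone}. The second one is clear.

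For the third, let $\lambda\in\Lambda(\mR^\all)$ and take an allocation as in~\eqref{eq:alloc}. Let
\begin{equation}\label{eq:load}
x_{iv}:=\sum_{R\in\mR_i^\all,\ R\ni v}\lambda_{i,R}
\end{equation}
be the load that object $i$ puts on server $v$, so that $\sum_ix_{iv}\le1$. Here $Z_i=\{i\}$, $m_i=1$ and $D_i=D$. Theorem~\ref{thm:kraft} gives
\[
\sum_{v=1}^nx_{iv}\,r^{-\min\{d(i,v),D\}}=\sum_{R\in\mR^\all_i}\lambda_{i,R}\sum_{v\in R}r^{-\min\{d(i,v),D\}}\ge c\,\lambda_i .
\]
As $\Pi_D$ is down-closed, $c\lambda\in\Pi_D$.
\end{proof}

\begin{remark}
The polytope $\Pi_D$ is described by $kn$ variables and $n$ capacity constraints. A linear program of polynomial size therefore decides, up to a constant factor, whether a demand can be served. The theorem also shows that all the redundant checks in $\mC^\perp$ together enlarge the peeling region by no more than a constant factor.
\end{remark}

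\subsection{Arbitrary Generator Matrices}

The next bound has the same form as the Second Dual Distance Bound of~\cite{ARS}, in that each object pays for its demand out of a total capacity $n$. The price is now a power of the demand.

\begin{theorem}\label{thm:general}
Suppose that $H$ is $A$-expanding, and let $G$ be any generator matrix of $\mC$.
\begin{enumerate}
\item Every $\lambda\in\Lambda(\mR^\all)$ satisfies
\[
\sum_{i=1}^km_i\,\lambda_i^{\,p}\le Cn .
\]
\item Let $J$ be a nonempty set of objects that admit pairwise disjoint recovery sets of minimum size, and let $m_J:=\sum_{i\in J}m_i$. The largest rate at which all objects in $J$ can be served simultaneously lies between $c\,(n/m_J)^{1/p}$ and $C\,(n/m_J)^{1/p}$.
\end{enumerate}
In particular, the maximum service rate of each object $i$ is $\Theta((n/m_i)^{1/p})$.
\end{theorem}
\begin{proof}
Take an allocation for $\lambda$, define $x_{iv}\le 1$ by~\eqref{eq:load}, and put $y_i:=\sum_vx_{iv}=\sum_R|R|\lambda_{i,R}$. The Total Capacity Bound reads $\sum_iy_i\le n$. For the first part it thus suffices to prove that $m_i\lambda_i^p\le Cy_i$.

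We always have $m_i\lambda_i\le y_i$. If $y_i<m_i$, then $\lambda_i<1$ and the claim follows. Otherwise let $h:=\lfloor\log_b(y_i/m_i)\rfloor$, so that $0\le h\le D_i$ and $y_i\le m_ib^{h+1}$. By Theorem~\ref{thm:kraft} and~\eqref{eq:ball},
\[
c\,m_i\lambda_i\le\sum_{v=1}^nx_{iv}\,r^{-\min\{d(Z_i,v),D_i\}}\le\sum_{j<h}2m_ib^jr^{-j}+y_ir^{-h}\le(2+b)\,m_ig^h .
\]
Since $g^h\le(y_i/m_i)^{1/p}$, the claim follows again.

The upper bound in the second part is a consequence of the first part. For the lower bound, choose the sets $Z_i$ with $i\in J$ to be pairwise disjoint, and let $U$ be their union. For every $\rho\in\mK$, Theorem~\ref{thm:max} gives
\[
\sum_{i\in J}\rho(Z_i)=\rho(U)\le C\,(m_J/n)^{1/p}\|\rho\|_1 ,
\]
and Proposition~\ref{prop:cone} applies.
\end{proof}

For systematic matrices, the region is therefore close to the nonnegative part of an $\ell_p$-ball.

\begin{corollary}\label{cor:ball}
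Suppose that $H$ is $A$-expanding and that $G$ is systematic. For any $j$ objects, where $1\le j\le k$, the largest common service rate is $\Theta((n/j)^{1/p})$. Moreover, for $\lambda\in\R^k_{\ge0}$,
\[
\|\lambda\|_p\le\frac{c\,n^{1/p}}{(\log n)^{1-1/p}}\quad\Longrightarrow\quad\lambda\in\Lambda(\mR^\all)\quad\Longrightarrow\quad\|\lambda\|_p\le C\,n^{1/p}.
\]
\end{corollary}
\begin{proof}
Only the first implication is not contained in Theorem~\ref{thm:general}. By Theorem~\ref{thm:max}, the $j$th largest entry of $\rho\in\mK$ is at most $Cj^{\alpha-1}n^{-\alpha}\|\rho\|_1$. The conjugate exponent of $p$ is $p'=1/(1-\alpha)$, and so $\|\rho\|_{p'}\le Cn^{-\alpha}(\log n)^{1-\alpha}\|\rho\|_1$. Now apply H\"older's inequality and Proposition~\ref{prop:cone}.
\end{proof}

\subsection{Random Parity-Check Matrices}\label{sec:random}

It remains to verify Definition~\ref{def:exp} for random matrices. Property (E1) comes from the usual first-moment computation for expanders. Property (E2) is a relative of the nondegeneracy condition of~\cite{BA}. We include both proofs.

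\begin{proposition}\label{prop:random}
There is $A=A(q,t,s)$ with the following property. Let $n\to\infty$ with $s\mid tn$, and let $H$ be uniformly distributed among the zero-one matrices with $n$ columns, column weight $t$ and row weight $s$. Then $H$, viewed over $\F_q$, is $A$-expanding with probability $1-o(1)$.
\end{proposition}
\begin{proof}
We use the configuration model, which matches the $tn$ half-edges at the servers uniformly with the $tn$ half-edges at the $tn/s$ checks. For fixed $t$ and $s$, the resulting graph is simple with probability bounded away from zero~\cite{BBK}, and conditionally on this event it is uniform. It therefore suffices to bound failure probabilities in this model.

\emph{Property (E1).} Fix $U$ of size $m\le n/(4es^2)$, and expose its $tm$ half-edges one at a time. Each of them reaches a check seen before with conditional probability at most $2sm/n$. The event $\df(U)\ge x$ means that this happens at least $m+x$ times. Let $x\ge1$ be the least integer larger than $Am/\log(en/m)$. The probability that some set of size $m$ violates (E1) is at most
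\[
\Bigl(\frac{en}m\Bigr)^m2^{tm}\Bigl(\frac{2sm}n\Bigr)^{m+x}\le(2^{t+1}es)^m\Bigl(\frac m{en}\Bigr)^{x/2}\le\bigl(2^{t+1}es\,e^{-A/4}\bigr)^m\Bigl(\frac mn\Bigr)^{1/4}.
\]
For large $A$, the sum over $m$ is $O(n^{-1/4})$. Larger sets satisfy (E1) as soon as $A\ge t\log(4e^2s^2)$, because $\df(U)\le t|U|$. We fix such an $A$ for now.

\emph{Property (E2).} Assume that the graph is simple and satisfies (E1). Write a dual codeword as $u=aH$ with $a\in\F_q^{tn/s}$. Choose $\varepsilon_1\in(0,1/(2s)]$ with $As/\log(e/(s\varepsilon_1))\le1/2$. We distinguish three cases.

First, suppose that $F:=\sigma(a)$ has size at most $\varepsilon_1n$, and let $X$ be the union of the checks in $F$. By~\eqref{eq:subgraph} and (E1), $|X|\ge(r-1/2)|F|$. So at least $2|X|-s|F|\ge(r-2)|F|\ge|F|$ servers lie in exactly one check of $F$. Hence $\wt(u)\ge|F|$.

Second, suppose that $a=\gamma\mathbf 1+a'$ with $\gamma\in\F_q$ and $\wt(a')\le\varepsilon_1n$. Then $u=t\gamma\mathbf 1+a'H$. If $t\gamma=0$, the first case applies to $a'$. If not, then $\wt(u)\ge n/2$, and $H$ has fewer than $2\,\wt(u)$ rows.

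Third, suppose that $a$ differs from every constant vector in more than $\varepsilon_1n$ positions. We show in the unconditioned model that, with probability $1-o(1)$, all such $a$ have $\wt(aH)>\varepsilon_2n$. Here $\varepsilon_2>0$ is a constant so small that $\F_q^n$ has at most $e^{\varepsilon_1n/(2s)}$ vectors of weight at most $\varepsilon_2n$.

Let $\pi$ be the empirical distribution of the entries of $a$, and let $\eta$ be its entropy. All values of $\pi$ are at most $1-\varepsilon_1$, so $\eta\ge\varepsilon_1$. Label the half-edges of each check $f$ by $a_f$. The matching transfers these labels to the servers and produces an $n\times t$ array whose row sums are the entries of $aH$. This array is uniform among those with empirical distribution $\pi$, and there are at least $(tn+1)^{-q}e^{tn\eta}$ of them.

For each such array, the product of $\pi$ over all entries is $e^{-tn\eta}$. We can thus delete one column so that the product over the remaining entries is at least $e^{-(t-1)n\eta}$. At most $e^{(t-1)n\eta}$ arrays of size $n\times(t-1)$ have so large a product, since the products of all these arrays add up to $1$. The deleted column is determined by the other columns and the row sums. It follows that
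\[
\Pr\bigl[\wt(aH)\le\varepsilon_2n\bigr]\le t\,(tn+1)^q\,e^{\varepsilon_1n/(2s)-n\eta}.
\]
At most $e^{tn\eta/s}$ vectors $a$ have empirical distribution $\pi$, and $(1-t/s)\eta\ge\varepsilon_1/s$. Their total contribution is therefore at most $t(tn+1)^qe^{-\varepsilon_1n/(2s)}$. There are at most $(n+1)^q$ distributions $\pi$, so the sum tends to $0$.

In the third case, $H$ has fewer than $\wt(u)/\varepsilon_2$ rows. Replacing $A$ by $\max\{A,2,1/\varepsilon_2\}$ gives (E2) and preserves (E1).
\end{proof}

\begin{corollary}
For the random matrix of Proposition~\ref{prop:random}, with probability $1-o(1)$, the conclusions of Theorem~\ref{thm:general} hold for all generator matrices at once, and those of Theorem~\ref{thm:main} and Corollary~\ref{cor:ball} hold for all systematic ones. The constants depend only on $q$, $t$ and $s$.
\end{corollary}

\begin{example}
Take $q=2$, $t=3$ and $s=6$, so that $b=10$ and $p=\log_210$. With high probability, the following holds for a random code. Under any systematic matrix, each object has maximum rate $\Theta(n^{0.3010\ldots})$, whereas the First Dual Distance Bound allows at least $n/5$. No other generator matrix improves this rate by more than a constant factor.

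Other generator matrices can be much worse. The dual code has at least $2^{n/2}$ cosets, so some coset has minimum weight $\Omega(n)$. A suitable change of basis makes it the solution set of $Gu^\top=e_1$. The first object then has maximum rate $\Theta(1)$.
\end{example}

\section{Conclusions and Future Work}\label{sec:future}

For a random regular LDPC code, the dual distance bound is only the first step of a longer chain. Following the chain to a depth of order $\log n$ gives the service rate region of every systematic matrix up to a constant factor. We have made no attempt to optimize the constants, and those produced by our proofs are too large to be of use at practical lengths.

For non-systematic matrices we have found the order of the maximum rate of each object, but not the whole region. It would be interesting to describe it when the smallest recovery sets of different objects overlap. Our allocations are also fractional, and we do not know whether the same rates can be reached with pairwise disjoint recovery sets. Finally, irregular LDPC codes and Tanner codes with other local codes remain to be treated.

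\bigskip

\end{document}
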